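# The Cost of Solving Linear Programs with Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many constraints of a feasible linear program in $d$ variables must be violated by a $\mu$-zero-concentrated differentially private (zCDP) solver, where $\mu\le1$.

For general LPs $Ax\le b$, $x\ge0$ with integer entries bounded by $U$, the answer is $d^{3/2}\sqrt{\log(2U)/\mu}$, up to factors polylogarithmic in $d$, $\log U$ and the number $n$ of constraints. In particular, linear dependence on $d$ is impossible under zCDP, even with entries in $\{0,\pm1\}$.

For homogeneous LPs with margin $\rho\le c/d$, we prove a lower bound of $\Omega(d\sqrt{\log(1/\rho)/\mu})$. We match it up to an additive $\tilde O(d^2/\sqrt\mu)$, and hence up to a constant factor when the margin is small enough.

Both upper bounds are information-theoretic: our algorithms do not run in polynomial time.

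## 1 Introduction

In many linear programs each constraint is the record of one person. One constraint can change the feasible region completely, so a differentially private solver must be allowed to violate some constraints. The basic question is how many.

Kaplan et al. [KMM+25] gave the first efficient solvers for which this number is polynomial in the dimension $d$, and noted that it must be $\Omega(d)$. Ene, Nguyen, Nguyen and Vladu [ENNV25] reduced it to $\tilde O(d^2\sqrt{\log(1/\rho)}/\epsilon)$ for homogeneous LPs with margin $\rho$, and to $\tilde O(d^4\sqrt{\log U}/\epsilon)$ for general LPs with entries bounded by $U$. They left open how close one can get to the linear lower bound. The two exponents have since been lowered to $3/2$ [CZ26, ENNV26] and $2$ [ENNV26].

The square roots in these bounds come from composing many noisy steps, and the privacy notion that captures such composition is zCDP [BS16]. For example, the perceptron of [ENNV25] reads its input only through Laplace-noised counts and Gaussian-noised averages. It is zCDP once the denominators of the averages are clipped from below at its stopping threshold.

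This paper shows how far the two bounds of [ENNV25] can be improved under zCDP. Both square roots are necessary. The coefficient of $\sqrt{\log(1/\rho)}$ can be lowered to $d$, at the price of an additive term. The coefficient of $\sqrt{\log U}$ can be lowered to $d^{3/2}$ up to logarithmic factors, and no further.

### 1.1 Our contribution

Throughout, $\mu\in(0,1]$. We begin with homogeneous LPs $Ax\ge0$, $x\ne0$, and write $L=\log(1/\rho)$.

**Theorem 1.1.** *There is a constant $c>0$ such that the following holds for all $d\ge2$ and $\rho\le c/d$. There is a distribution over homogeneous LPs with margin at least $\rho$ and $n=\Theta(d\sqrt{L/\mu})$ constraints on which every $\mu$-zCDP algorithm violates at least $n/36$ constraints with probability at least $0.9$.*

**Theorem 1.2.** *Let $n\ge2$, $\rho\le1/e$ and $\beta\in(0,1/2)$. There is a (computationally inefficient) $\mu$-zCDP algorithm that, on every homogeneous LP with at most $n$ constraints and margin at least $\rho$, with probability at least $1-\beta$ violates only*
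$$O\left(\frac d{\sqrt\mu}\Big(\sqrt L+d\log(nL)+\log\frac1\beta\Big)\right)$$
*constraints.*

For constant $\beta$, the two bounds agree up to a constant factor when $L\ge d^2\log^2(nL)$. The earlier upper bounds are $\tilde O(d^{3/2}\sqrt L/\epsilon)$ [CZ26, ENNV26] and $O(dL/\epsilon)$ from the exponential mechanism, where $\epsilon$ plays the role of $\sqrt\mu$. Theorem 1.2 improves on both once $L$ exceeds $d$ by polylogarithmic factors. We do not determine the optimal bound for $\log d\ll L\ll d^2$.

For general LPs we obtain nearly tight bounds in terms of $d$, $U$ and the sparsity. Call an LP $Ax\le b$, $x\ge0$ an *$(s,U)$-LP* if its entries are integers of absolute value at most $U$ and each row of $A$ has at most $s$ nonzero entries. The unrestricted case is $s=d$.

**Theorem 1.3.** *Let $72\le s\le d$ and $U\ge1$. There is a distribution over feasible $(s,U)$-LPs with*
$$n=\Theta\left(d\sqrt{s\log(2U)/\mu}\right)$$
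*constraints on which every $\mu$-zCDP algorithm violates at least $n/200$ constraints with probability at least $0.9$.*

*The same holds for $(\epsilon,\delta)$-DP algorithms with $\epsilon\le1$ and $\delta\le e^{-16}\epsilon$, with $n=\Theta\big(\frac d\epsilon\min\{s\log(2U),\log\frac\epsilon\delta\}\big)$.*

**Theorem 1.4.** *Let $n\ge2$, $1\le s\le d$, $U\ge1$ and $\beta\in(0,1/2)$. There is a (computationally inefficient) $\mu$-zCDP algorithm that, on every feasible $(s,U)$-LP with at most $n$ constraints, with probability at least $1-\beta$ outputs $x\ge0$ that violates only*
$$O\left(d\sqrt{s\log(2U)/\mu}\;\log^3\frac{dn\log(2U)}\beta\right)$$
*constraints and satisfies the others exactly.*

Take $s=d$. In terms of $(\epsilon,\delta)$-DP, Theorem 1.4 gives $\tilde O(d^{3/2}\sqrt{\log(2U)\log(1/\delta)}/\epsilon)$ violations, while the efficient algorithm of [ENNV26] has quadratic dependence on $d$. Conversely, any guarantee of the form $\phi(d,U)\sqrt{\log(1/\delta)}/\epsilon$ that holds for all small $\delta$ must have $\phi=\Omega(d^{3/2}\sqrt{\log(2U)})$. This follows from Theorem 1.3 with $\epsilon=1$ and $\delta=(2U)^{-d}$.

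Theorem 1.3 does not rule out nearly linear bounds for inverse-polynomial $\delta$. The general LP solvers of [KMM+25, ENNV25, ENNV26] use a stability-based release of linear spans, which is not zCDP. Our result shows that some departure from zCDP is needed to go below $d^{3/2}$.

### 1.2 Our techniques

**Lower bounds.** These proofs are short. We plant $\Theta(d)$ independent secrets, each in its own block of repeated constraints, as in the coordinatewise packing of [CZ26]. Under zCDP, a block that determines $B$ bits of the output needs about $\sqrt{B/\mu}$ copies. For general LPs, a fixed subsystem generates the powers of $U+1$, so that one coordinate of the solution spells out an entire row of $A$. This gives $B\approx d\log(2U)$. An error-correcting code protects the fixed subsystem against dropped constraints.

**Upper bound with a margin.** A solution has about $dL$ bits. Protecting all of them against a single block would require dropping $\sqrt{dL/\mu}$ constraints per direction. However, a block can control only the directions that it spans.

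We make this precise with the volume element $\det(I+\sum_a aa^\top/\langle a,x\rangle^2)^{1/2}$ of the logarithmic barrier. After truncation at $\rho$, the logarithm of its integral is only $O(d\log(nL))$. Next we construct an ellipsoid whose points violate $O(dK)$ constraints, and whose shape changes substantially in at most $\lfloor k/K\rfloor$ directions when any $k$ constraints are deleted. Together these facts bound the mass of the solutions proposed by all inputs within distance $k$. We sample from those solutions with a penalty that is first linear and then quadratic in $k$.

**Upper bound for general LPs.** We avoid perturbation and margins, and run private multiplicative weights on the finite set of possible constraints. Each update uses brackets for halfspaces, which take $\tilde O(d)$ bits to describe, whereas a vertex takes about $d^2\log U$ bits. One call to the exponential mechanism selects a union of arbitrarily many brackets. Either this union gives a large update, or the weights are accurate outside a region that holds at most half of the input. In the second case we recurse on that region.

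### 1.3 Related work

**Private linear programs.** The problem goes back to Hsu et al. [HRRU14]. The closest lower bound is that of Chu and Zhang [CZ26]. It allows additive slack and has the form $\Omega(\frac d\epsilon\log\min\{M,\epsilon/\delta\})$, where $M$ is the number of distinguishable values per coordinate. Theorem 1.1 adapts their argument to zCDP and to homogeneous LPs.

**Learning halfspaces.** Feldman and Xiao [FX14] embed exponentially fine thresholds into halfspaces over a small grid, which gives quadratic lower bounds under pure DP. The powers in Theorem 1.3 serve the same purpose. Under approximate DP, inefficient algorithms can have a much weaker dependence on the grid size [KMST20], and Moran and Yan [MY26] learn subspaces with linear dependence on $d$.

**Tools.** Private multiplicative weights is due to Hardt and Rothblum [HR10]. Ghazi et al. [GGK+25] combine it with repeated restriction of the domain to obtain relative error, and our recursion follows that idea. The brackets are the halfspace containers of Braverman et al. [BKMS19]. Weighting an output by the distance to an input that proposes it is the principle of the inverse sensitivity mechanism [AD20]. Our ellipsoid is a regularized form of Maronna's scatter estimator [Mar76].

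## 2 Preliminaries

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal B$ is the unit ball of $\mathbb R^d$. We write $t_+=\max\{t,0\}$.

**Linear programs.** An input is a finite multiset $S$ of constraints. The constraints $x\ge0$ of a general LP are public. A homogeneous LP has nonzero rows $a$, and its margin is $\max_{\|x\|\le1}\min_{a\in S}\langle a,x\rangle/\|a\|$. The output $\bot$ counts as violating every constraint. So does the output $0$ in the homogeneous problem.

**Differential privacy.** Let $\mathrm{dist}(S,S')$ be the number of insertions and deletions needed to turn $S$ into $S'$. Inputs at distance one are neighbors. An algorithm $\mathcal A$ is $\mu$-zCDP if
$$D_\alpha(\mathcal A(S)\,\|\,\mathcal A(S'))\le\alpha\mu$$
for all neighbors and all $\alpha>1$, where $D_\alpha$ is the Rényi divergence. Our algorithms are private on all inputs, including infeasible ones. We use the standard Laplace and exponential mechanisms, and the following facts.

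**Fact 2.1** ([BS16]). *The zCDP parameters of adaptively composed algorithms add. An $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP. A $\mu$-zCDP algorithm is $(\mu+2\sqrt{\mu\log(1/\delta)},\delta)$-DP for every $\delta>0$, and satisfies $D_\alpha\le\alpha k^2\mu$ on inputs at distance $k$.*

Both lower bounds use the next two lemmas.

**Lemma 2.2.** *Let $z_1,\dots,z_m$ be independent and uniform in a set of size $M\ge e^{16}$. Suppose the input consists of some fixed constraints and, for each $j$, a block of $2k$ constraints determined by $z_j$. Consider an algorithm that outputs a guess for every $z_j$, and assume one of the following.*

1. *It is $\mu$-zCDP and $k=\lfloor\sqrt{\log M/(16\mu)}\rfloor$.*
2. *It is $(\epsilon,\delta)$-DP with $\epsilon\le1$, and $k=\lfloor\log M'/(4\epsilon)\rfloor$, where $M'=\min\{M,\epsilon/\delta\}\ge e^{16}$.*

*Then $k\ge1$, and with probability at least $0.9$ at least $m/2$ guesses are wrong.*

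*Proof.* The bound $k\ge1$ is immediate. Let $p_j$ be the probability that guess $j$ is correct. If block $j$ is deleted, the input is independent of $z_j$, and this probability is at most $1/M$.

In the first case, Cauchy–Schwarz and Fact 2.1 with $\alpha=2$ give
$$p_j^2\le e^{8k^2\mu}/M\le M^{-1/2}.$$
In the second case, group privacy gives $p_j\le e^{2k\epsilon}(1/M+\delta/\epsilon)\le2/\sqrt{M'}$. Either way $p_j\le e^{-4}$. By Markov's inequality, half of the guesses are correct with probability at most $2e^{-4}<0.1$. ∎

**Lemma 2.3.** *For every $h\ge1$ there is a list $\mathcal C_h$ of $8h$ vectors in $\{0,1\}^h$ such that every nonzero $y\in\mathbb R^h$ has nonzero inner product with at least $2h$ of them.*

*Proof.* Choose the vectors uniformly at random. By Hoeffding's inequality, a fixed nonzero element of $\mathbb F_2^h$ has odd inner product with fewer than $2h$ of them with probability at most $e^{-h}$. Since $2^he^{-h}<1$, for some list this never happens. In that list, any collection of more than $6h$ vectors has rank $h$ over $\mathbb F_2$, and therefore over $\mathbb R$. ∎

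## 3 Bounds for Positive Margin LPs

### 3.1 Lower bound

*Proof of Theorem 1.1.* Let $m=d-1$ and $M=\lfloor1/(6\rho\sqrt d)\rfloor$. For small enough $c$ we have $e^{16}\le\rho^{-1/2}\le M\le1/\rho$. Take $k$ from case 1 of Lemma 2.2, and draw $z_1,\dots,z_m$ uniformly from $\{0,\dots,M-1\}$.

The variables are $(x_0,y)\in\mathbb R\times\mathbb R^m$. The LP contains $k$ copies of each of the inequalities
$$z_jx_0\le My_j\le(z_j+\tfrac12)x_0\quad(j\le m),\qquad -2dx_0\le\langle u,y\rangle\le2dx_0\quad(u\in\mathcal C_m).$$
It has $n=18km=\Theta(d\sqrt{L/\mu})$ constraints.

The point $x_0=1$, $y_j=(z_j+\frac14)/M$ has norm at most $\sqrt d$. At this point, rows of the first kind have slack $1/4$ and norm at most $\sqrt2M$. Rows of the second kind have slack at least $d$ and norm at most $3d$. So the margin is at least $1/(6M\sqrt d)\ge\rho$.

Consider a nonzero output.

- If $x_0<0$, then the two inequalities of each block contradict each other, so at least $km$ constraints are violated.
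- If $x_0=0$, then $y\ne0$, and Lemma 2.3 gives at least $2km$ violations.
- If $x_0>0$, guess that $z_j=\lfloor My_j/x_0\rfloor$. Every wrong guess accounts for $k$ violations.

Guess arbitrarily in all other cases. By Lemma 2.2, at least $km/2=n/36$ constraints are violated with probability at least $0.9$. ∎

### 3.2 Algorithm

Normalize every row to unit length, and set
$$\epsilon=e^{-20}\sqrt\mu,\qquad D=d\log(12nL),\qquad\Lambda=\frac{\sqrt{2n}}\rho,$$
$$k_0=\left\lceil\frac{\sqrt{2\log\Lambda}+3D+2\log(1/\beta)}\epsilon\right\rceil,\qquad K=2k_0.$$
We aim for $O(dK)$ violations. If $n<dK$, any fixed nonzero output achieves this. So assume $n\ge dK$.

For an input $S$ and a point $x\in\mathcal B$, define
$$f_S(x)=\det\left(I+\sum_{a\in S}\frac{aa^\top}{\max\{|\langle a,x\rangle|,\rho\}^2}\right)^{1/2}.$$
If $|S|\le n$ and $x$ violates at most $4dK$ constraints of $S$, let
$$g_S(x)=\min_{R\subseteq S}\ \Lambda^{\lfloor|R|/K\rfloor}f_{S\setminus R}(x).$$
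Otherwise let $g_S(x)=0$. Finally, put
$$G_{S,k}(x)=\sup_{\mathrm{dist}(S,S')\le k}g_{S'}(x),\qquad\psi(k)=\epsilon k+\epsilon^2(k-k_0)_+^2.$$
Each $G_{S,k}$ is semialgebraic, hence measurable.

> **Algorithm 1.**
> 1. Give the symbol $\bot$ mass $\beta e^{-D}$. Give each pair $(k,x)\in\mathbb Z_{\ge0}\times\mathcal B$ density $e^{-\psi(k)}G_{S,k}(x)$.
> 2. Normalize this measure and draw one sample.
> 3. If the sample is $(k,x)$, output $x$ only. Otherwise output $\bot$.

The total mass $Z_S$ is finite by Lemma 3.2 below.

### 3.3 Privacy analysis

**Proposition 3.1.** *Algorithm 1 is $\mu$-zCDP.*

We first bound the mass at each distance, and deduce that the hidden index $k$ has a Gaussian tail on every input.

**Lemma 3.2.** *For every $S$ and $k$, we have $\int_{\mathcal B}G_{S,k}\le e^D\Lambda^{\lfloor k/K\rfloor}$.*

*Proof.* Taking $R=\emptyset$ shows that $g_{S'}\le(1+n/\rho^2)^{d/2}\le\Lambda^d$ for every $S'$. Since $\mathrm{vol}(\mathcal B)\le2^d\le e^D$, this proves the lemma for $k\ge dK$.

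Now let $k<dK\le n$. We may assume $|S|\le2n$, because otherwise $G_{S,k}=0$. For $S'$ within distance $k$ of $S$, take $R=S'\setminus S$ in the definition of $g_{S'}$. Adding rows can only increase $f$, so
$$G_{S,k}\le\Lambda^{\lfloor k/K\rfloor}f_S.$$

By the Cauchy–Binet formula, $f_S(x)$ is at most the sum of the absolute determinants of all $d$-element sublists of
$$e_1,\dots,e_d,\qquad a/\max\{|\langle a,x\rangle|,\rho\}\quad(a\in S).$$
There are at most $(3n)^d$ sublists. For a linearly independent one, change variables to the inner products of $x$ with the underlying unit vectors. The Jacobian cancels their determinant, and each new variable lies in $[-1,1]$. So the integral of this term is at most
$$\left(\int_{-1}^1\frac{dt}{\max\{|t|,\rho\}}\right)^d=(2+2L)^d\le(4L)^d.$$
Hence $\int_{\mathcal B}f_S\le(12nL)^d=e^D$. ∎

Define the random variable $r=e^{\psi(k+1)-\psi(k)}$ when the sample is $(k,x)$, and $r=1$ when it is $\bot$.

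**Lemma 3.3.** *On every input, $\Pr[k>k_0]\le\beta$, and $\mathbb E[r^\lambda]\le e^{5\lambda^2\epsilon^2}$ for all $\lambda\ge1/\epsilon$.*

*Proof.* Consider the index $k_0+t$ with $t\ge1$. We have $\lfloor(k_0+t)/K\rfloor\le(t/k_0)^2$, because the left side is zero for $t<k_0$ and at most $t/k_0$ otherwise. By the choice of $k_0$,
$$\Lambda^{\lfloor(k_0+t)/K\rfloor}\le e^{\epsilon^2t^2/2},\qquad e^{-\epsilon k_0}\le\beta^2e^{-3D}.$$
Also $Z_S\ge\beta e^{-D}$ and $e^D\ge n\ge K\ge1/\epsilon$. Lemma 3.2 now gives
$$\Pr[k=k_0+t]\le\beta\,\epsilon\,e^{-\epsilon t-\epsilon^2t^2/2}.$$
The first claim follows from $\sum_{t\ge1}\epsilon e^{-\epsilon t}\le1$.

For the second claim, use $\log r\le2\epsilon+2\epsilon^2(k-k_0)_+$ and $2\lambda t-t^2/2\le2\lambda^2$. For $\lambda\epsilon\ge1$ they give
$$\mathbb E[r^\lambda]\le e^{2\lambda\epsilon}\big(1+e^{2\lambda^2\epsilon^2}\big)\le e^{5\lambda^2\epsilon^2}.\qquad∎$$

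*Proof of Proposition 3.1.* Let $Q_S(x)=\sum_ke^{-\psi(k)}G_{S,k}(x)$ and $Q_S(\bot)=\beta e^{-D}$. The output has density $P_S=Q_S/Z_S$. Fix neighbors $S$ and $S'$.

We have $G_{S,k}\le G_{S',k+1}$, and the same holds with $S$ and $S'$ exchanged. Thus $P_S$ and $P_{S'}$ are positive at the same outputs $o$, and
$$\frac{Q_{S'}(o)}{Q_S(o)}\ge\mathbb E_S[1/r\mid o].\tag{1}$$
By Jensen's inequality, $\mathbb E_S[(Q_S/Q_{S'})^\lambda]\le\mathbb E_S[r^\lambda]$ for $\lambda>0$. Exchanging $S$ and $S'$ in (1) and taking expectations gives
$$\frac{Z_S}{Z_{S'}}\ge\mathbb E_{S'}[1/r]\ge\big(\mathbb E_{S'}[r^{1/\epsilon}]\big)^{-\epsilon}\ge e^{-5\epsilon}.$$

Let $\xi=\log(P_S/P_{S'})$ and $\phi(\lambda)=\mathbb E_S[e^{\lambda\xi}]$. We must show that $\log\phi(\lambda)\le\lambda(\lambda+1)\mu$ for all $\lambda>0$. For $\lambda\ge1/\epsilon$, the bounds above give
$$\phi(\lambda)\le e^{5\lambda^2\epsilon^2+5\lambda\epsilon}\le e^{10\lambda^2\epsilon^2},\tag{2}$$
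which suffices.

For smaller $\lambda$, note that $\phi(0)=\phi(-1)=1$. Moreover, $\phi(-1-\lambda)$ is the value of $\phi(\lambda)$ with $S$ and $S'$ exchanged. By (2) and convexity, $\phi\le e^{40}$ on $[-1-2/\epsilon,\,2/\epsilon]$. Since $y^2\le e^y+e^{-y}$, for $\lambda\in[-1,1/\epsilon]$ we have
$$\phi''(\lambda)\le\epsilon^2\big(\phi(\lambda+1/\epsilon)+\phi(\lambda-1/\epsilon)\big)\le2e^{40}\epsilon^2=2\mu.$$
The remainder formula for linear interpolation at $-1$ and $0$ then gives $\phi(\lambda)\le1+\lambda(\lambda+1)\mu$ for $0<\lambda\le1/\epsilon$. ∎

### 3.4 Utility analysis

It remains to show that $g_S$ has enough mass. This is where we use that each constraint acts in only one direction.

**Proposition 3.4.** *If $|S|\le n$ and $S$ has margin at least $\rho$, then $\int_{\mathcal B}g_S\ge e^{-D}$.*

*Proof.* Choose $x^*$ with $\|x^*\|\le1/2$ and $u_a:=\langle a,x^*\rangle\ge\rho/2$ for all $a\in S$. Put $v_a=a/u_a$. Consider the following function of a positive definite matrix $W$:
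$$\frac1{2K}\sum_{a\in S}\log(1+v_a^\top Wv_a)+\operatorname{tr}W-\log\det W.$$
It tends to infinity when an eigenvalue of $W$ tends to $0$ or $\infty$, so it has a minimizer. Write the minimizer as $H^{-1}$, and let $\gamma_a=v_a^\top H^{-1}v_a$. The first-order condition is
$$H=I+\sum_{a\in S}H_a,\qquad H_a=\frac{v_av_a^\top}{2K(1+\gamma_a)}.$$
Since $K\ge2$, we have $I\preceq H\preceq\Lambda^2I$. Moreover,
$$\operatorname{tr}(H^{-1}H_a)=\frac{\gamma_a}{2K(1+\gamma_a)}\le\frac1{2K},\qquad\sum_{a\in S}\operatorname{tr}(H^{-1}H_a)\le d.\tag{3}$$

Let $E=\{x:(x-x^*)^\top H(x-x^*)\le1/4\}$, which lies in $\mathcal B$. Fix $x\in E$. For every $a\in S$,
$$|\langle a,x\rangle-u_a|\le\tfrac12u_a\sqrt{\gamma_a}.\tag{4}$$
So $x$ satisfies every constraint with $\gamma_a<1$. By (3), at most $4dK$ constraints have $\gamma_a\ge1$.

Inequality (4) also gives $\max\{|\langle a,x\rangle|,\rho\}\le2u_a\sqrt{1+\gamma_a}$. Hence the term of $a$ in the definition of $f_S(x)$ dominates $H_a$. For every $R\subseteq S$ it follows that
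$$f_{S\setminus R}(x)^2\ge\det H\cdot\det(I-\Delta),\qquad\Delta=H^{-1/2}\Big(\sum_{a\in R}H_a\Big)H^{-1/2}.$$

By (3), $\operatorname{tr}\Delta\le|R|/(2K)$. So at most $\lfloor|R|/K\rfloor$ eigenvalues of $\Delta$ are $1/2$ or larger. Also $I-\Delta\succeq H^{-1}\succeq\Lambda^{-2}I$. Therefore
$$\det(I-\Delta)\ge2^{-d}\Lambda^{-2\lfloor|R|/K\rfloor}.$$
This shows that $g_S\ge2^{-d/2}\sqrt{\det H}$ on $E$.

Finally, $\mathrm{vol}(E)=2^{-d}\mathrm{vol}(\mathcal B)/\sqrt{\det H}$ and $\mathrm{vol}(\mathcal B)\ge(2/\sqrt d)^d$. Thus $\int g_S\ge(2d)^{-d/2}$, which is at least $e^{-D}$ because $n\ge d$. ∎

### 3.5 Proof of Theorem 1.2

Privacy is Proposition 3.1. By Proposition 3.4, $Z_S\ge e^{-D}$, so $\bot$ has probability at most $\beta$. By Lemma 3.3, $k>k_0$ has probability at most $\beta$.

In the remaining case, $g_{S'}(x)>0$ for some $S'$ within distance $k_0$ of $S$, and $x\ne0$ almost surely. Then $x$ violates at most $4dK+k_0=O(dk_0)$ constraints of $S$. Substituting the value of $k_0$ and replacing $\beta$ by $\beta/2$ proves the theorem. ∎

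## 4 Bounds for General LPs

### 4.1 Lower bound

*Proof of Theorem 1.3.* Let $h=\lfloor s/3\rfloor\ge24$ and $m=d-2h$, so that $m\ge d/3\ge h$. Let $M=(U+1)^h\ge e^{16}$, and take $k$ from the relevant case of Lemma 2.2. The variables are $p,q\in\mathbb R^h$ and $y\in\mathbb R^m$. Each equation that we include in the LP is written as two inequalities.

*The fixed constraints.* The system
$$p_1=1,\qquad q_i=p_i\quad(i\le h),\qquad p_{i+1}=Up_i+q_i\quad(i<h)\tag{5}$$
has the unique solution $p_i=q_i=(U+1)^{i-1}$. Split its equations into three classes:

- the equations $q_i=p_i$;
- the recurrences with $i$ odd;
- the recurrences with $i$ even, together with $p_1=1$.

No two equations in the same class share a variable. Pad each class to $h$ equations with $0=0$.

For each class and each $u\in\mathcal C_h$, add up the equations selected by $u$, and include $k\lceil m/h\rceil$ copies of the sum. Each sum has entries bounded by $U$ and involves at most $2h$ variables. If a point fails (5), then some class has a nonzero vector of residuals. By Lemma 2.3, the point then violates at least $2hk\lceil m/h\rceil\ge2km$ constraints.

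*The secret blocks.* For each $j\le m$, draw $z_j$ uniformly from $\{0,\dots,U\}^h$, and include $k$ copies of
$$y_j=\sum_{i\le h}z_{ji}\,p_i.$$

The result is a feasible $(s,U)$-LP. It has $n=2k(24h\lceil m/h\rceil+m)$ constraints, so $50km\le n\le98km$. This is the claimed order of $n$ in both privacy models.

Given an output, guess that $z_j$ is the list of base-$(U+1)$ digits of $y_j$. Guess arbitrarily if $y_j\notin\{0,\dots,M-1\}$. If the output satisfies (5), every wrong guess accounts for $k$ violations. If it does not, it already violates $2km$ constraints. By Lemma 2.2, at least $km/2\ge n/200$ constraints are violated with probability at least $0.9$. ∎

### 4.2 Brackets and private selection

Our algorithm works for any public finite set $X$ of possible constraints with $|X|\ge3$. We view the input $S$ as a counting measure on $X$. Let $V_x\subseteq X$ be the set of constraints violated by $x$, so that $x$ violates $S(V_x)$ input constraints.

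We use the following form of the container theorem of [BKMS19]. Appendix A contains a proof.

**Lemma 4.1.** *Let $w$ be a measure on $X$ of total mass at most $W$, where $W\ge2$. There is a family $\mathcal F$ of at most $(dW)^{O(d)}$ subsets of $X$ with the following property. For every $x\in\mathbb R^d$ there are $I_x,O_x\in\mathcal F$ such that $I_x\subseteq V_x\subseteq O_x$ and $w(O_x\setminus I_x)\le1$.*

Let $Y\subseteq X$, and let $\sigma$ be a signed measure on $X$ whose value on any set changes by at most $1$ between neighboring inputs. The procedure $\mathsf{Select}(\mathcal F,Y,\sigma)$ samples a sequence $(B_1,\dots,B_j)$ of members of $\mathcal F$, of any length $j\ge0$, with probability proportional to
$$(2|\mathcal F|)^{-j}\exp\big(\tfrac\epsilon2\,\sigma(R)\big),\qquad R=Y\cap(B_1\cup\dots\cup B_j).$$
It returns $R$. The prior weights $(2|\mathcal F|)^{-j}$ sum to $2$. So this is an exponential mechanism, and it is $\epsilon$-DP.

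**Lemma 4.2.** *For every $\nu>0$, with probability at least $1-4|\mathcal F|e^{-\epsilon\nu/2}$,*
$$\sigma(R)\ge-\nu\qquad\text{and}\qquad\sigma\big((B\cap Y)\setminus R\big)\le\nu\quad\text{for all }B\in\mathcal F.$$

*Proof.* The empty sequence has weight $1$. The sequences with $\sigma(R)<-\nu$ have total weight at most $2e^{-\epsilon\nu/2}$.

If a sequence fails the second condition, append a set $B$ that witnesses the failure. This map is injective, and it multiplies the weight by at least $e^{\epsilon\nu/2}/(2|\mathcal F|)$. So these sequences have probability at most $2|\mathcal F|e^{-\epsilon\nu/2}$. ∎

### 4.3 Algorithm

Set
$$J=\lceil\log_2n\rceil,\qquad T=\lceil20\log|X|\rceil+21,\qquad\epsilon=\sqrt{\frac\mu{2JT}},\qquad\nu=\frac2\epsilon\log\frac{10JTF}\beta,$$
where $F=(dnT)^{O(d)}$ is the bound of Lemma 4.1 for $W=nT$.

> **Algorithm 2.**
> 1. Set $Y=X$, $m=n$ and $\widehat w=0$.
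> 2. While $m\ge20\nu$, run one *phase*. Let $w$ give mass $m/|X|$ to each element of $Y$, and repeat the following at most $T$ times.
>    - Let $\mathcal F$ be a smallest family with the property of Lemma 4.1 for $w$.
>    - Draw $N\gets\mathsf{Select}(\mathcal F,\,Y,\,w/4-S)$, and then $P\gets\mathsf{Select}(\mathcal F,\,Y\setminus N,\,S-4w)$.
>    - If $S(N)+\mathrm{Lap}(1/\epsilon)\ge m/5$, divide $w$ by $e$ on $N$.
>    - Otherwise, if $S(P)+\mathrm{Lap}(1/\epsilon)\ge m/5$, multiply $w$ by $e$ on $P$.
>    - Otherwise, let $Z=Y\setminus(N\cup P)$ and add the restriction $w|_Z$ to $\widehat w$. Set $Y\gets N\cup P$ and $m\gets m/2$, and end the phase.
>
>    If the phase does not end within $T$ iterations, output $\bot$ and stop.
> 3. Output a point $x\ge0$ that minimizes $\widehat w(V_x)$.

### 4.4 Analysis

**Proposition 4.3.** *Algorithm 2 is $\mu$-zCDP.*

*Proof.* There are at most $J$ phases. Each iteration accesses $S$ through at most four $\epsilon$-DP mechanisms. By Fact 2.1, the total zCDP parameter is at most $4JT\epsilon^2/2=\mu$. ∎

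**Proposition 4.4.** *If $S$ is feasible and $|S|\le n$, then with probability at least $1-\beta$, Algorithm 2 outputs a point that violates $O(J\nu)$ constraints.*

Call an iteration *successful* if both selections satisfy the conclusion of Lemma 4.2 and its Laplace variables are at most $\nu$ in absolute value.

**Lemma 4.5.** *Suppose a phase starts with $S(Y)\le m$. As long as its iterations are successful, $w(X)\le nT$. If all of them are successful, the phase ends within $T$ iterations with $S(N\cup P)\le m/2$.*

*Proof.* Consider the potential
$$\Phi=\sum_{c\in Y}\Big(S(c)\log\frac{S(c)}{w(c)}-S(c)+w(c)\Big).$$
It is nonnegative, and initially it is at most $m(\log|X|+1)$. Recall that $\nu\le m/20$.

If $w$ is decreased on $N$, then $S(N)\ge m/5-\nu$ and $w(N)\ge4S(N)-4\nu$. The potential drops by
$$(1-1/e)\,w(N)-S(N)\ge\tfrac12w(N)-S(N)\ge S(N)-2\nu\ge m/20.$$
If $w$ is increased on $P$, then $S(P)\ge m/5-\nu$ and $4w(P)\le S(P)+\nu$. The potential drops by
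$$S(P)-(e-1)\,w(P)\ge S(P)-2w(P)\ge\tfrac12(S(P)-\nu)\ge m/20.$$

So there are at most $20(\log|X|+1)\le T-1$ updates. Each increase adds at most $(e-1)(m+\nu)/4\le m$ to the mass of $w$, so $w(X)\le mT\le nT$. In the last iteration, both $S(N)$ and $S(P)$ are at most $m/5+\nu\le m/4$. ∎

*Proof of Proposition 4.4.* Suppose all earlier iterations were successful. By Lemma 4.5 and induction over the phases, $S(Y)\le m$ and $|\mathcal F|\le F$. So the next iteration fails with probability at most
$$8Fe^{-\epsilon\nu/2}+2e^{-\epsilon\nu}\le\frac\beta{JT}.$$
Hence all iterations succeed with probability at least $1-\beta$. Assume that they do.

Consider the last iteration of a phase. The guarantee for $P$, applied to $O_x$, shows that for every $x$,
$$S(V_x\cap Z)\le S(O_x\cap Z)\le4w(O_x\cap Z)+\nu\le4w(V_x\cap Z)+\nu+4.\tag{6}$$
Let $x^*\ge0$ be feasible. Then $S(I_{x^*})=0$, so the guarantee for $N$ gives $w((I_{x^*}\cap Y)\setminus N)\le4\nu$. Therefore
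$$w(V_{x^*}\cap Z)\le4\nu+1.\tag{7}$$

The sets $Z$ of the different phases, together with the final set $Y$, partition $X$. The final $Y$ has $S(Y)<20\nu$. Summing (7) over the phases shows that the output $x$ satisfies
$$\widehat w(V_x)\le\widehat w(V_{x^*})\le J(4\nu+1).$$
Summing (6) then gives
$$S(V_x)\le20\nu+4J(4\nu+1)+J(\nu+4)=O(J\nu).\qquad∎$$

### 4.5 Proof of Theorem 1.4

Let $X$ be the set of all constraints that can occur in an $(s,U)$-LP. Then $\log|X|=O(s\log(2dU))$. By Propositions 4.3 and 4.4, Algorithm 2 is $\mu$-zCDP, and with probability at least $1-\beta$ it violates
$$O(J\nu)=O\left(\log^{3/2}n\,\sqrt{\frac{\log|X|}\mu}\,\Big(d\log(dn\log|X|)+\log\frac1\beta\Big)\right)$$
constraints. Since $\log(2dU)=O(\log(2d)\log(2U))$, this is within the stated bound. ∎

## References

[AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

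[BKMS19] M. Braverman, G. Kol, S. Moran and R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[CZ26] D. Chu and R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.

[ENNV25] A. Ene, H. L. Nguyen, T. D. Nguyen and A. Vladu. Solving linear programs with differential privacy. RANDOM 2025. arXiv:2507.10946.

[ENNV26] A. Ene, H. L. Nguyen, T. D. Nguyen and A. Vladu. An improved rescaled perceptron algorithm for differentially private linear programming. arXiv:2612.27201.

[FX14] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. arXiv:1402.6278.

[GGK+25] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva. PREM: privately answering statistical queries with relative error. COLT 2025.

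[HR10] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[HRRU14] J. Hsu, A. Roth, T. Roughgarden and J. Ullman. Privately solving linear programs. ICALP 2014.

[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.

[KMM+25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer and N. Tur. On differentially private linear algebra. STOC 2025. arXiv:2411.03087.

[KMST20] H. Kaplan, Y. Mansour, U. Stemmer and E. Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. arXiv:2004.07839.

[Mar76] R. Maronna. Robust M-estimators of multivariate location and scatter. Annals of Statistics, 1976.

[MY26] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

## A Deferred Proof from Section 4

*Proof of Lemma 4.1.* We follow the net-and-triangulation argument of [BKMS19]. Let $r=d+1$. Identify the constraint $\langle a,x\rangle\le b$ with the vector $c=(b,-a)\in\mathbb R^r$. It lies in $V_x$ exactly when $\langle c,(1,x)\rangle<0$.

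For a tuple $z=(z_1,\dots,z_j)$ of at most $r$ points of $\mathbb R^r$, define
$$O(z)=\{c\in X:\langle c,z_i\rangle<0\text{ for some }i\},$$
$$I(z)=\{c\in O(z):\langle c,z_i\rangle\le0\text{ for all }i\}.$$
If $(1,x)$ is a strictly positive combination of the $z_i$, then $I(z)\subseteq V_x\subseteq O(z)$.

Each set $O(z)\setminus I(z)$ is the intersection of two unions of at most $r$ halfspaces. These sets therefore have VC dimension $O(r^2\log r)$. The ε-net theorem [HW87] states that, for a probability measure and a family of VC dimension $v$, some set of $O(\frac v\eta\log\frac v\eta)$ points meets every member of measure greater than $\eta$. Taking $\eta=1/W$ gives a set $\mathcal N\subseteq X$ of size $(rW)^{O(1)}$ that meets every set $O(z)\setminus I(z)$ of $w$-mass greater than $1$.

Add the coordinate vectors to $\mathcal N$. The hyperplanes $c^\perp$, for $c\in\mathcal N$, divide $\mathbb R^r\setminus\{0\}$ into relatively open pointed cones, which we call faces. Choose one point in each face. A chain is a sequence of distinct faces, each contained in the closure of the next.

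By barycentric subdivision, every nonzero vector is a strictly positive combination of the chosen points $z$ of some chain. These points lie in the closure of a single face, so no $c\in\mathcal N$ takes both signs on them. Thus $O(z)\setminus I(z)$ misses $\mathcal N$, and its mass is at most $1$.

It remains to count the chains. Every chain extends to one with $r$ faces. Its full-dimensional face can be chosen in at most $2|\mathcal N|^r$ ways. Each successive facet is then determined by one hyperplane. So there are at most $2^{r+1}|\mathcal N|^{2r}=(dW)^{O(d)}$ chains. Let $\mathcal F$ consist of the sets $I(z)$ and $O(z)$ of all chains. ∎
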